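# Tensor Completion Without Singular Value Conditions: A Sum-of-Squares Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a low-rank $n\times n\times n$ tensor from randomly observed entries. Polynomial-time algorithms are known to recover such a tensor exactly from about $n^{3/2}$ entries when its components are orthogonal, random or robustly independent, or when its unfoldings are well conditioned. Without a condition of this kind, the best known sample size is about $n^2$. In this paper, we remove these conditions. One semidefinite program recovers any $\mu$-incoherent tensor of multilinear rank $r$ from $O(\mu^3r^{7/2}n^{3/2}\log^2 n)$ entries, and it amplifies adversarial noise by only a constant factor. For random noise, we give mean-squared and entrywise error bounds that hold uniformly over the singular values. The entrywise bound improves automatically to the near-optimal statistical rate when the signal is strong.

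## 1 Introduction

Multiway data, such as outcomes indexed by unit, time and treatment, are seldom fully observed. Low-rank structure makes it possible to fill in the missing entries. For matrices, exact completion needs only low rank and incoherence, and the sizes of the singular values play no role (Candès and Recht, 2009; Chen, 2015).

For third-order tensors, unfolding into a matrix inherits this guarantee but needs about $n^2$ entries. Barak and Moitra (2016) achieved approximate recovery from about $n^{3/2}$ entries. They gave evidence that efficient noise-tolerant algorithms cannot use fewer, and left exact recovery open. Potechin and Steurer (2017) obtained exact recovery for orthogonal components. Later results relax orthogonality, but their sample sizes grow polynomially with a condition number (Xia and Yuan, 2019; Liu and Moitra, 2020; Tong et al., 2022). To our knowledge, it has remained open whether *every* incoherent low-rank tensor can be completed exactly in polynomial time from $\tilde O(n^{3/2})$ entries, even at multilinear rank two. We show that it can.

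We make three contributions.

- We prove that random sampling nearly preserves the distance from the true tensor to every other incoherent low-rank tensor, and that a constant-degree sum-of-squares relaxation respects this fact. The argument uses only the existence of short vectors that express each slice through the others. It never inverts an unfolding.
- We deduce exact recovery, and stability with a constant factor under arbitrary noise. For tensors of order $d$, the sample size is $\tilde O(n^{d/2})$ at fixed rank and coherence.
- For $m$ entries with random noise of level $\sigma$, we obtain mean-squared error $\tilde O(\sigma^2rn^{3/2}/m)$ and an adaptive entrywise bound. Neither depends on the size of the tensor or on a condition number.

Section 2 describes the model, Section 3 gives the identification result, and Section 4 defines the estimator. Sections 5 and 6 treat arbitrary and random noise. Section 7 discusses earlier work. The appendix contains the proofs.

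## 2 Setup

Let $T\in\mathbb R^{n_1\times n_2\times n_3}$, with $n_1\ge n_2\ge n_3$. The set $\Omega$ contains each index independently with probability $p$, so its expected size is $m=pn_1n_2n_3$. We observe $Y=T+N$ on $\Omega$, where $N$ is noise. We write $T\times_tA$ for the result of applying the matrix $A$ along mode $t$.

**Assumption 1 (Incoherence).** For $t=1,2,3$, there is $U_t\in\mathbb R^{n_t\times r_t}$ with orthonormal columns such that
$$T\times_tU_tU_t^\top=T,\qquad \max_i\|U_t^\top e_i\|^2\le\nu_t .$$

Necessarily $\nu_t\ge r_t/n_t$. The algorithm is given $r_t$, $\nu_t$ and a bound $R\ge\|T\|_F$. The bound affects only the running time, through $\log R$. The *cubic case* is $n_t=n$, $r_t=r$ and $\nu_t=\nu=\mu r/n$.

**Example 1 (Sums of rank-one tensors).** The tensor $\sum_{l\le r}\lambda_l\,a_l\otimes b_l\otimes c_l$ satisfies Assumption 1 whenever its factors span incoherent subspaces. The weights and the angles between factors are unrestricted.

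**Example 2 (A degenerate tensor).** Let $u,v\in\{\pm n^{-1/2}\}^n$ be orthogonal, let $0<\eta<1$, and set
$$T=u\otimes u\otimes u+\eta\,(v\otimes u\otimes u+u\otimes v\otimes u+u\otimes u\otimes v).$$
Here $r=2$ and $\mu=1$. The tensor rank is three, so no decomposition has linearly independent factors. The unfoldings have condition number of order $\eta^{-2}$, which can be arbitrarily large.

Put $L=\log(en_1)$ and $\bar r=\max(r_1,r_2)$, and fix $\delta\in(0,1/2]$.

**Assumption 2 (Sample size).** For a sufficiently large absolute constant $C_0$,
$$p\ \ge\ C_0\,\delta^{-2}L^2\sqrt{\bar r}\;\nu_1\nu_2\nu_3\;n_1\sqrt{n_3}.$$

In the cubic case this reads $m\ge C_0\delta^{-2}\mu^3r^{7/2}n^{3/2}L^2$. Both assumptions are in force throughout.

**Notation.** We write $P_t=U_tU_t^\top$ and $Q_t=I-P_t$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_\infty$ is the largest absolute entry, and $\|X\|_\Omega^2=p^{-1}\sum_{(i,j,k)\in\Omega}X_{ijk}^2$. We also view a tensor as a trilinear form $T(x,y,z)$, and $T_{(t)}$ denotes its mode-$t$ unfolding. The symbol $\lesssim$ hides absolute constants that do not depend on $C_0$.

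## 3 Identifying the Tensor via Bridge Equations

### 3.1 The Setting with Known Subspaces

Call $\alpha$ a *bridge* for slice $i$ if $T(\alpha,\cdot,\cdot)=T(e_i,\cdot,\cdot)$, and similarly in the other modes. Incoherence says that short bridges exist: $\alpha=P_1e_i$ is one, and its squared length is at most $\nu_1$.

If the subspaces were known, completion would be a well-conditioned linear regression. However, small singular values make the subspaces arbitrarily sensitive to noise. We therefore compare $T$ directly with any other tensor that has short bridges, without comparing their subspaces.

### 3.2 The Setting with Unknown Subspaces

Introduce variables $M\in\mathbb R^{n_1\times n_2\times n_3}$, $V_t\in\mathbb R^{n_t\times r_t}$ and scalar slacks $\zeta$. For all $t$ and $i$, impose
$$V_t^\top V_t=I,\quad M\times_tV_tV_t^\top=M,\quad \|V_t^\top e_i\|^2+\zeta_{t,i}^2=\nu_t,\quad \|M\|_F^2+\zeta_0^2=R^2. \tag{1}$$
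For polynomials $f,g$, write $f\equiv g$ if $g-f$ is a sum of polynomial multiples of these equations. Write $f\preceq g$ if $g-f$ is such a sum plus a sum of squares. In both cases every term must have degree at most 16.

Let $D=M-T$ and $\Delta=\|D\|_F^2$. For $S\subseteq\{1,2,3\}$, define
$$(\Pi_s,O_s,Z_s)=\begin{cases}(Q_s,\;V_s,\;Q_sV_s),&s\in S,\\ (P_s,\;U_s,\;U_s),&s\notin S,\end{cases}
\qquad D_S=D\times_1\Pi_1\times_2\Pi_2\times_3\Pi_3 .$$
Then $D=\sum_SD_S$. Call a mode $t$ *admissible* for $S$ if $t\in S$ or $S=\emptyset$.

**Lemma 1 (Multiple representations of the error).** Let $t$ be admissible for $S$, and put $X=D\times_t\Pi_t\times_{s\ne t}O_s^\top$. Then
$$D_S\equiv X\times_{s\ne t}Z_s,\qquad \|X\|_F^2\preceq\Delta,\qquad \|Z_s^\top e_i\|^2\preceq4\nu_s .$$

Each representation shows that $D_S$ is spread out along the two modes other than $t$. Its coefficients are bounded by the *error*, however large $T$ is. When $|S|\ge2$, the same tensor has two representations, and multiplying them shows that its entrywise square is spread out along every mode. When $|S|\le1$, the tensor $D_S$ lies in a fixed linear space, as in Section 3.1.

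### 3.3 Certifying Identification from Observed Entries

**Definition 1.** A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most 16 such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f\ge0$ whenever $0\preceq f$.

The pseudo-expectations form a compact set described by a semidefinite program of polynomial size. Evaluation at a solution of (1) is one example.

**Theorem 2 (Certified isometry).** With probability at least $1-n_1^{-5}$ over $\Omega$, every pseudo-expectation satisfies
$$\Big|\tilde{\mathbb E}\big[\Delta\,\big(\|D\|_\Omega^2-\Delta\big)\big]\Big|\le\delta\,\tilde{\mathbb E}\Delta^2 .$$

In particular, $\|M-T\|_\Omega^2$ is within a factor $1\pm\delta$ of $\|M-T\|_F^2$ for every solution $M$ of (1). So $T$ is the only solution that agrees with $T$ on $\Omega$.

## 4 Sum-of-Squares Estimation of the Tensor

### 4.1 The Estimator

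Let $\hat\tau$ be the least $\tau$ for which some pseudo-expectation satisfies
$$\tilde{\mathbb E}\big[g^2\,(\tau-\|M-Y\|_\Omega^2)\big]\ge0\quad\text{for all polynomials $g$ of degree at most one.} \tag{2}$$
Take any such $\tilde{\mathbb E}$ at $\tau=\hat\tau$, and output
$$\hat T=\tilde{\mathbb E}M .$$
Condition (2) is a linear matrix inequality and is monotone in $\tau$, so $\hat\tau$ can be found by bisection.

**Remark 1 (Numerical precision).** We state our results for an exact solution. The ellipsoid method gives a normalized positive semidefinite functional that meets the other constraints, and the optimal $\tau$, to accuracy $\eta$. Its running time is polynomial in $n_1$, the input length and $\log(R/\eta)$. Our proofs use those constraints only with explicit multipliers of polynomially bounded size. Each error bound therefore changes by at most a fixed power of $\eta$ times a polynomial in $n_1$, $R$, $1/p$ and the magnitude of the data.

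### 4.2 An Overview of the Estimation Theory

Table 1 summarizes the results. The refined estimator $\check T$ is defined in Section 6.2.

**Table 1.** Guarantees in the cubic case, for bounded $\mu$ and $r$ and ignoring logarithms.

| | Noise | Singular values | Error measure | Bound |
|---|---|---|---|---|
| I | none | arbitrary | $\lVert\hat T-T\rVert_F$ | $0$ |
| II | arbitrary | arbitrary | $\lVert\hat T-T\rVert_F$ | $3\lVert N\rVert_\Omega$ |
| III | random | arbitrary | $n^{-3/2}\lVert\hat T-T\rVert_F$ and $\lVert\check T-T\rVert_\infty$ | $\sigma\sqrt{n^{3/2}/m}$ |
| IV | random | zero or above $\sigma n^{3/4}/\sqrt p$ | $\lVert\check T-T\rVert_\infty$ | $\sigma\sqrt{n/m}$ |

## 5 Finite-sample Analysis under Arbitrary Noise

**Theorem 3 (Exact and stable completion).** With probability at least $1-n_1^{-5}$ over $\Omega$, simultaneously for all $N$,
$$\|\hat T-T\|_F\le\frac{2}{\sqrt{1-\delta}}\,\|N\|_\Omega .$$
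In particular, $\hat T=T$ when there is no noise.

The noise may be chosen after seeing $\Omega$. The constant is optimal up to a factor of about two. Indeed, if $Y$ is the midpoint of two tensors satisfying Assumption 1, every estimate is at least half their distance from one of them. By Theorem 2, this is at least $\|N\|_\Omega/\sqrt{1+\delta}$.

**Corollary 4 (Tensors of any order).** Let $T$ have order $d\ge2$ and side $n$, with rank $r$ and coherence $\mu$ in each mode as in Assumption 1. After a reshaping, the bound of Theorem 3 holds with probability at least $1-n^{-5}$ whenever
$$m\ge C_0\,\delta^{-2}d^2\,r^{d/4}(\mu r)^d\,n^{d/2}\log^2(en).$$

**Remark 2 (Additional observations).** Exact recovery persists if an adversary reveals further entries. The proof is unchanged, because $\|D\|_\Omega^2\preceq\|D\|_{\Omega'}^2$ for $\Omega'\supseteq\Omega$.

## 6 Finite-sample Analysis under Random Noise

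In this section the entries of $N$ are independent of each other and of $\Omega$. They have mean zero and satisfy $(\mathbb E|N_{ijk}|^q)^{1/q}\le\sigma\sqrt q$ for all $q\ge2$.

### 6.1 Mean-Squared Error

**Theorem 5.** With probability at least $1-n_1^{-5}$,
$$\|\hat T-T\|_F^2\le\tilde{\mathbb E}\Delta\lesssim\frac{\sigma^2L^2}{p}\Big(\sqrt{r_1r_2}\;n_1\sqrt{n_3}+r_1r_2n_3+\bar rr_3n_1\Big).$$
In the cubic case, for an absolute constant $C_1$,
$$\tilde{\mathbb E}\Delta\le\varepsilon^2:=C_1\sigma^2rn^{3/2}L^2/p .$$

The mean-squared error per entry is thus $O(\sigma^2rn^{3/2}L^2/m)$. A uniform bound with a smaller power of $n$ would, at $p=r=1$, solve tensor PCA below signal strength $n^{3/4}$. That task is conjectured to be computationally hard (Hopkins et al., 2015; Zhang and Xia, 2018).

### 6.2 Entrywise Error

We now restrict to the cubic case. Let the columns of $\hat U_t$ be orthonormal eigenvectors of $\tilde{\mathbb E}V_tV_t^\top$ for the eigenvalues that are at least $1/2$. Put $\hat P_t=\hat U_t\hat U_t^\top$.

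**Lemma 6.** The projector $\hat P_t$ has rank at most $2r$ and diagonal entries at most $2\nu$. Moreover, $\|T\times_t(I-\hat P_t)\|_F^2\le2\tilde{\mathbb E}\Delta$.

These subspaces may miss the weak directions of $T$, but they contain approximate bridges. We estimate the bridges from $K=\lceil50L\rceil$ further independent batches, each with sampling rate $p/K$ and fresh noise. This doubles the expected number of observations.

**Definition 2 (Refined estimator).**

1. In each batch, regress the observed entries on $\hat U_1\otimes\hat U_2\otimes\hat U_3$ by least squares. This estimates the core $G=T\times_1\hat U_1^\top\times_2\hat U_2^\top\times_3\hat U_3^\top$. Also regress each slice $i$ on $\hat U_2\otimes\hat U_3$, which estimates $G_i=\hat U_2^\top T(e_i,\cdot,\cdot)\hat U_3$.
2. For each regression, keep the estimate at the center of the smallest ball that contains more than half of the $K$ estimates, among balls centered at an estimate. Call the results $\hat G$ and $\hat G_i$.
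3. Choose
$$\hat a_i\in\arg\min_{\|a\|\le2\sqrt\nu}\|\hat G(a,\cdot,\cdot)-\hat G_i\|_F .$$
Obtain $\hat b_j$ and $\hat c_k$ from the slices of modes 2 and 3 in the same way.
4. Output $\check T_{ijk}=\hat G(\hat a_i,\hat b_j,\hat c_k)$.

**Theorem 7.** Let $\vartheta$ be the largest singular value of $T_{(1)}$, $T_{(2)}$ or $T_{(3)}$ that is at most $3\varepsilon$, with $\vartheta=0$ if there is none. With probability at least $1-2n^{-5}$,
$$\|\check T-T\|_\infty\ \lesssim\ \mu r^2\sigma\sqrt{\frac{nL}{m}}+\Big(\frac{\mu r}{n}\Big)^{3/2}\vartheta\ \lesssim\ \mu^{3/2}r^2\sigma L\sqrt{\frac{n^{3/2}}{m}} .$$

If every nonzero singular value exceeds $3\varepsilon$, only the first term remains, whatever the condition number. Up to the factor $\mu r^2\sqrt L$, this is the error of estimating a single number from the $m/n$ observations in one slice. The estimator needs to know neither $\sigma$ nor which regime holds.

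## 7 Related Literature

### 7.1 Tensor Completion

Tensor nuclear norm minimization needs no condition number (Yuan and Zhang, 2016), but that norm is NP-hard to compute. Unfolding needs about $n^{\lceil d/2\rceil}$ entries (Mu et al., 2014), so the noiseless part of Corollary 4 is new only for odd $d$. The error bounds of Barak and Moitra (2016) and Montanari and Sun (2018) scale with the size of $T$ and do not vanish with the noise.

Exact recovery from about $n^{3/2}$ entries is known for the following classes:

- orthogonal components (Jain and Oh, 2014; Potechin and Steurer, 2017);
- random components, which may be overcomplete (Kivva and Potechin, 2020);
- robustly independent components (Liu and Moitra, 2020);
- well-conditioned unfoldings (Xia and Yuan, 2019; Tong et al., 2022).

Tong et al. remove the condition number from the iteration count, but not from the sample size. Several of these results depend better on $r$ than ours, and most of the algorithms are much faster.

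With noise, Xia, Yuan and Zhang (2021) and Cai et al. (2022) attain the rate $\sigma\sqrt{n/m}$, up to logarithms, for strong and well-conditioned signals. The latter bound is entrywise. Theorem 7 attains this rate without the conditioning requirement and also covers weak signals. For fully observed tensors, Zhou and Chen (2025) remove the condition number under a signal strength assumption.

### 7.2 Spectral Certificates and Bridge Equations

The flattening $\mathcal F$ in our appendix comes from the refutation of random constraint satisfaction problems (Coja-Oghlan et al., 2007). It is used by Barak and Moitra (2016) and Hopkins et al. (2015). Splitting a tensor into the pieces $D_S$ follows Yuan and Zhang (2016). Case 2 of our proof of Theorem 2 adapts a matrix sampling inequality of Chen and Li (2019). Raghavendra et al. (2018) survey the conversion of identification proofs into semidefinite programs. Our main new step is Lemma 1, which makes the sampling error proportional to the estimation error.

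We take the term *bridge* from causal inference with negative controls. There, Kallus et al. (2021) replace injectivity conditions by the existence of two bridges. They show that a functional can be estimated accurately even when the bridges cannot. The last step in our proof of Theorem 7 is a trilinear version of their argument. Regression on a core also appears in Zhang (2019) and Agarwal et al. (2026), where the guarantees under noise involve singular value conditions. Kelner et al. (2023) use regression to repair an approximate matrix completion.

## 8 Conclusions and Future Work

Low multilinear rank and incoherence suffice for exact and stable tensor completion in polynomial time from $\tilde O(n^{3/2})$ entries. Three questions remain. The factor $\mu^3r^{7/2}$ is probably not optimal. A degree-16 relaxation is impractical, so a fast algorithm with the same guarantee would be valuable. Finally, Theorem 7 uses independent batches, and we do not know whether they are needed.

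## Appendix A: Proofs

### A.1 Supporting Lemmas

**Polynomial inequalities.** Relations $\preceq$ can be added, chained and multiplied by sums of squares. No polynomial below has degree above 16.

For any vector $y$ of polynomials, $V_s^\top V_s\equiv I$ gives
$$\|V_s^\top y\|^2+\|(I-V_sV_s^\top)y\|^2\equiv\|y\|^2 . \tag{3}$$
For a constant matrix $A$, the polynomial $\|A\|^2\|y\|^2-\|Ay\|^2$ is a sum of squares. Hence, for $Z\in\{U_s,Q_sV_s\}$,
$$\|Zy\|^2\preceq\|y\|^2,\qquad\|Z\|_F^2\preceq r_s,\qquad\|ZZ^\top\|_F^2\preceq r_s . \tag{4}$$
The last relation uses $\|Q_sV_sV_s^\top Q_s\|_F^2\preceq\|V_sV_s^\top\|_F^2=\|V_s^\top V_s\|_F^2\equiv r_s$.

For $w\in\{1,\Delta\}$, the form $(f,g)\mapsto\tilde{\mathbb E}[w\,f^\top g]$ on vectors of polynomials is positive semidefinite. Therefore
$$|\tilde{\mathbb E}[w\,f^\top Ag]|\le\|A\|\,\big(\tilde{\mathbb E}[w\|f\|^2]\big)^{1/2}\big(\tilde{\mathbb E}[w\|g\|^2]\big)^{1/2}. \tag{5}$$
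In particular,
$$\|\tilde{\mathbb E}M-T\|_F^2\le\tilde{\mathbb E}\Delta\le(\tilde{\mathbb E}\Delta^2)^{1/2}. \tag{6}$$

**Random matrices.** Let $q=10L$, and write $|X|_q=(\mathbb E\|X\|^q)^{1/q}$. We use two known results.

**Lemma 8** (Chen, Gittens and Tropp, 2012, Theorem A.1, after symmetrization and dilation). Let $X_l$ be at most $n_1^3$ independent mean-zero random matrices, with both dimensions at most $n_1^2$. Put $v=\max(\|\sum_l\mathbb EX_lX_l^\top\|,\|\sum_l\mathbb EX_l^\top X_l\|)$. Then
$$\Big|\sum_lX_l\Big|_q\lesssim\sqrt{Lv}+L\max_l|X_l|_q .$$

The cited theorem has the maximum inside the moment. Moving it outside costs a factor $n_1^{3/q}\le e$.

**Lemma 9** (Decoupling; Foucart and Rauhut, 2013, Theorem 8.11). Let $\xi_l$ be independent with mean zero, and let $\xi'$ be an independent copy. For fixed matrices $A_{ll'}$ and a convex function $\phi$,
$$\mathbb E\phi\Big(\sum_{l\ne l'}\xi_l\xi_{l'}A_{ll'}\Big)\le\mathbb E\phi\Big(4\sum_{l,l'}\xi_l\xi'_{l'}A_{ll'}\Big).$$

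For a tensor $\xi$ with mode-3 slices $\xi_k\in\mathbb R^{n_1\times n_2}$, define
$$\mathcal F(\xi)_{(i,i'),(j,j')}=\mathbf 1\{(i,j)\ne(i',j')\}\sum_k\xi_{ijk}\xi_{i'j'k},\qquad
\beta(\xi)=\max_{i,j}\sum_k\xi_{ijk}^2,\qquad \xi^{(c)}=\sum_k(U_3)_{kc}\,\xi_k .$$
For matrices $A_i,B_j$, expanding the square gives
$$\sum_k\Big\|\sum_{i,j}\xi_{ijk}A_iB_j\Big\|_F^2\preceq\beta(\xi)\sum_{i,j}\|A_iB_j\|_F^2+\sum_{i,i',j,j'}\mathcal F(\xi)_{(i,i'),(j,j')}\langle A_i^\top A_{i'},B_jB_{j'}^\top\rangle . \tag{7}$$

Let $W_{ijk}=\mathbf 1\{(i,j,k)\in\Omega\}/p-1$ and $u^t_i=U_t^\top e_i$. Define
$$H_{1,i}=\sum_{j,k}W_{ijk}(u^2_j\otimes u^3_k)(u^2_j\otimes u^3_k)^\top,\qquad
J=\sum_{i,j,k}W_{ijk}(e_i\otimes u^3_k)(e_j\otimes u^3_k)^\top ,$$
and define $H_{2,j}$ and $H_{3,k}$ analogously.

**Lemma 10.** With probability at least $1-n_1^{-5}$,
$$\max_{t,i}\|H_{t,i}\|\lesssim\delta/\sqrt{C_0},\qquad\sqrt{\nu_1\nu_2}\,\|J\|\lesssim\delta/\sqrt{C_0}, \tag{8}$$
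and
$$\|\mathcal F(\xi)\|\lesssim a^2\frac{L^2n_1\sqrt{n_3}}p,\quad
\beta(\xi)\lesssim a^2\Big(\frac{Ln_3}p+\frac{L^3}{p^2}\Big),\quad
\max_c\|\xi^{(c)}\|^2\lesssim a^2\Big(\frac{Ln_1}p+\frac{L^3}{p^2}\Big). \tag{9}$$
Here (9) holds for $\xi=W$ with $a=1$. In the setting of Section 6, it also holds for $\xi_{ijk}=N_{ijk}\mathbf 1\{(i,j,k)\in\Omega\}/p$ with $a=\sigma$.

*Proof.* Since $\nu_t\ge r_t/n_t$, Assumption 2 implies
$$\frac{L^2\nu_s\nu_{s'}}p\le\frac{\delta^2}{C_0}\quad(s\ne s'),\qquad\frac{L^2}p\le\frac{n_1\sqrt{n_3}}{r_1r_2r_3}. \tag{10}$$
By Markov's inequality, $\|X\|\le e|X|_q$ except with probability $(en_1)^{-10}$. We apply this to at most $9n_1^2$ matrices and vectors, so it suffices to bound their moments.

We have $\mathbb EW_{ijk}^2\le1/p$ and $|W_{ijk}|\le1/p$. For $H_{1,i}$, both $v$ and the norm of each summand are at most $\nu_2\nu_3/p$. Lemma 8 and (10) give the first part of (8).

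For $J$, we have $v\le n_1\nu_3/p$, and each summand has norm at most $\nu_3/p$. Thus
$$\nu_1\nu_2|J|_q^2\lesssim\frac{L\nu_1\nu_2\nu_3n_1}p+\frac{L\nu_1\nu_3}p\cdot\frac{L\nu_2\nu_3}p\lesssim\frac{\delta^2}{C_0}.$$

Both choices of $\xi$ have independent mean-zero entries, with $\mathbb E\xi_{ijk}^2\lesssim a^2/p$ and $|\xi_{ijk}|_q\lesssim a\sqrt L/p$. Applying Lemma 8 to each vector $(\xi_{ijk})_k$ and each matrix $\xi^{(c)}$ gives the last two parts of (9). Applying it to a slice gives
$$|\xi_k|_q^2\lesssim a^2(Ln_1/p+L^3/p^2).$$
By Lemma 9, $|\mathcal F(\xi)|_q\le4|\sum_k\xi_k\otimes\xi'_k|_q$. These summands are independent with mean zero, and $|\xi_k\otimes\xi_k'|_q=|\xi_k|_q^2$. The matrices $\mathbb E\xi_k\xi_k^\top$ and $\mathbb E\xi_k^\top\xi_k$ are diagonal with entries $\lesssim a^2n_1/p$, so $v\lesssim n_3(a^2n_1/p)^2$. Lemma 8 now yields
$$|\mathcal F(\xi)|_q\lesssim a^2\Big(\frac{n_1\sqrt{Ln_3}}p+\frac{L^2n_1}p+\frac{L^4}{p^2}\Big).$$
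The second part of (10) completes the proof. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 1.** For $S=\emptyset$, the identity follows from $P_s=U_sU_s^\top$.

Now let $t\in S$. Since $T\times_tQ_t=0$, we may replace $D$ by $M$ in the definitions of both $D_S$ and $X$. For $s\in S\setminus\{t\}$, equation (1) gives
$$M\times_sQ_s\equiv M\times_sQ_sV_sV_s^\top=M\times_sZ_sO_s^\top .$$
For $s\notin S$, we have $\Pi_s=Z_sO_s^\top$. Substituting in the two modes $s\ne t$ proves the identity.

The tensor $X$ is obtained from $D$ by applying constant contractions and matrices $V_s^\top$. So $\|X\|_F^2\preceq\Delta$ by (3). Finally, the row bound is Assumption 1 when $s\notin S$. When $s\in S$, (1) and (3) give
$$\|V_s^\top Q_se_i\|^2\preceq2\|V_s^\top e_i\|^2+2\|V_s^\top P_se_i\|^2\preceq2\nu_s+2\|P_se_i\|^2\le4\nu_s .\qquad∎$$

**Proof of Theorem 2.** Work on the event of Lemma 10. We have
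$$\|D\|_\Omega^2-\Delta=\sum_{S,S'}\Phi_{S,S'},\qquad\Phi_{S,S'}=\sum_{i,j,k}W_{ijk}(D_S)_{ijk}(D_{S'})_{ijk}.$$
There are 64 terms. For $C_0$ large, it suffices to show that each term $\Phi$ satisfies
$$|\tilde{\mathbb E}[\Delta\Phi]|\lesssim(\delta/\sqrt{C_0})\,\tilde{\mathbb E}\Delta^2. \tag{11}$$

*Case 1: $S=S'=\{t\}$.* Take $t=1$; the other modes are identical. Lemma 1 gives $(D_S)_{ijk}\equiv\langle X_i,u_j^2\otimes u_k^3\rangle$, where $X_i$ is the vectorized $i$th slice of $X$. Hence $\Phi\equiv\sum_iX_i^\top H_{1,i}X_i$, and (11) follows from (5), (8) and $\|X\|_F^2\preceq\Delta$.

*Case 2: $3\notin S\cup S'$, and Case 1 does not apply.* After exchanging $S$ and $S'$ if necessary, mode 1 is admissible for $S$ and mode 2 for $S'$. Lemma 1 gives
$$(D_S)_{ijk}\equiv\sum_{b,c}X_{ibc}\,y_{jb}\,(U_3)_{kc},\qquad(D_{S'})_{ijk}\equiv\sum_{a,c'}X'_{ajc'}\,x_{ia}\,(U_3)_{kc'},$$
with $\|x_i\|^2\preceq4\nu_1$ and $\|y_j\|^2\preceq4\nu_2$. Define vectors $f_{ab}$ and $g_{ab}$ by
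$$f_{ab}[i,c]=x_{ia}X_{ibc},\qquad g_{ab}[j,c']=y_{jb}X'_{ajc'} .$$
Then $\Phi\equiv\sum_{a,b}f_{ab}^\top Jg_{ab}$. Also $\sum_{a,b}\|f_{ab}\|^2\preceq4\nu_1\Delta$ and $\sum_{a,b}\|g_{ab}\|^2\preceq4\nu_2\Delta$. By (5),
$$|\tilde{\mathbb E}[\Delta\Phi]|\le4\sqrt{\nu_1\nu_2}\,\|J\|\,\tilde{\mathbb E}\Delta^2,$$
and (8) gives (11).

*Case 3: $3\in S\cup S'$, and Case 1 does not apply.* After an exchange if necessary, $3\in S$ and $S'\ne\{3\}$. So mode 1 or mode 2 is admissible for $S'$. We treat mode 1. Exchanging the first two modes only transposes $\mathcal F(W)$ and leads to the same final bound.

Lemma 1 gives
$$(D_S)_{ijk}\equiv\sum_{a,b}X_{abk}\,x_{ia}\,y_{jb},\qquad(D_{S'})_{ijk}\equiv\sum_{b',c}X'_{ib'c}\,y'_{jb'}\,z_{kc}.$$
Here $x_i,y_j$ are rows of the matrices $Z_1,Z_2$ for $S$, and $y'_j,z_k$ are rows of the matrices $Z_2,Z_3$ for $S'$. Define matrices
$$A_i[(a,c),b']=x_{ia}X'_{ib'c},\qquad B_j=y_j'y_j^\top,\qquad C_k[(a,c),b]=X_{abk}z_{kc}.$$
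The product of the two representations is $\langle C_k,A_iB_j\rangle$. Therefore
$$\Phi\equiv\sum_k\langle C_k,\Gamma_k\rangle,\qquad\Gamma_k=\sum_{i,j}W_{ijk}A_iB_j .$$
Lemma 1, (4) and Lagrange's identity give
$$\begin{aligned}
&\sum_k\|C_k\|_F^2\preceq4\nu_3\Delta,\qquad\sum_i\|A_i\|_F^2\preceq4\nu_1\Delta,\\
&\sum_{i,j}\|A_iB_j\|_F^2=\sum_{i,j}\|A_iy'_j\|^2\|y_j\|^2\preceq4\nu_2\sum_i\|A_i\|_F^2\preceq16\nu_1\nu_2\Delta,\\
&\sum_{i,i'}\|A_i^\top A_{i'}\|_F^2\preceq\Big(\sum_i\|A_i\|_F^2\Big)^2\preceq16\nu_1^2\Delta^2,\\
&\sum_{j,j'}\|B_jB_{j'}^\top\|_F^2=\sum_{j,j'}\|y'_j\|^2\|y'_{j'}\|^2\langle y_j,y_{j'}\rangle^2\preceq16\nu_2^2r_2 .
\end{aligned}$$
The entries of $A_i$ have degree at most four, and the third line is where degree 16 is used.

Multiply (7) by $\Delta$ and apply $\tilde{\mathbb E}$. Bound its second term by (5), with $w=1$, $f=(A_i^\top A_{i'})_{i,i'}$, $g=\Delta\,(B_jB_{j'}^\top)_{j,j'}$ and the matrix $\mathcal F(W)\otimes I$. This gives
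$$\tilde{\mathbb E}\Big[\Delta\sum_k\|\Gamma_k\|_F^2\Big]\le16\nu_1\nu_2\big(\beta(W)+\sqrt{r_2}\,\|\mathcal F(W)\|\big)\tilde{\mathbb E}\Delta^2 .$$
Applying (5) again, now with $w=\Delta$, we obtain
$$|\tilde{\mathbb E}[\Delta\Phi]|\le8\Big(\nu_1\nu_2\nu_3\sqrt{\bar r}\,\big(\beta(W)+\|\mathcal F(W)\|\big)\Big)^{1/2}\tilde{\mathbb E}\Delta^2 .$$
By (9) and (10), $\beta(W)+\|\mathcal F(W)\|\lesssim L^2n_1\sqrt{n_3}/p$. Assumption 2 then gives (11). ∎

### A.3 Proofs for Section 5

**Proof of Theorem 3.** Evaluation at $M=T$ and $V_t=U_t$, with suitable slacks, satisfies (2) for $\tau=\|N\|_\Omega^2$. Hence $\hat\tau\le\|N\|_\Omega^2$. Summing (2) over $g=D_{ijk}$ gives
$$\tilde{\mathbb E}\big[\Delta\,\|D-N\|_\Omega^2\big]\le\|N\|_\Omega^2\,\tilde{\mathbb E}\Delta . \tag{12}$$
Also $\|D\|_\Omega^2\preceq2\|D-N\|_\Omega^2+2\|N\|_\Omega^2$. Theorem 2, (12) and (6) now give
$$(1-\delta)\tilde{\mathbb E}\Delta^2\le\tilde{\mathbb E}\big[\Delta\|D\|_\Omega^2\big]\le4\|N\|_\Omega^2\,(\tilde{\mathbb E}\Delta^2)^{1/2}.$$
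So $(\tilde{\mathbb E}\Delta^2)^{1/2}\le4\|N\|_\Omega^2/(1-\delta)$, and (6) finishes the proof. ∎

**Proof of Corollary 4.** Put $l=\lfloor d/2\rfloor$, and reshape $T$ to size $n^l\times n^l\times n^{d-2l}$. Kronecker products of the mode bases satisfy Assumption 1 with ranks $(r^l,r^l,r^{d-2l})$ and row bounds $(\nu^l,\nu^l,\nu^{d-2l})$, where $\nu=\mu r/n$. We have $n_1\sqrt{n_3}=n^{d/2}$, $\sqrt{\bar r}\le r^{d/4}$ and $L\le d\log(en)$. Thus Assumption 2 holds, and Theorem 3 applies. ∎

### A.4 Proofs for Section 6

**Proof of Theorem 5.** Work on the event of Lemma 10, with $\xi_{ijk}=N_{ijk}\mathbf 1\{(i,j,k)\in\Omega\}/p$. Expanding (12) and using Theorem 2 gives
$$(1-\delta)\tilde{\mathbb E}\Delta^2\le2\sum_S\tilde{\mathbb E}\big[\Delta\langle\xi,D_S\rangle\big]. \tag{13}$$
By Lemma 1, $\langle\xi,D_S\rangle\equiv\langle X,\Gamma\rangle$, where $\Gamma=\xi\times_{s\ne t}Z_s^\top$. We claim that $t$ can be chosen so that $\tilde{\mathbb E}[\Delta\|\Gamma\|_F^2]\le\Lambda\,\tilde{\mathbb E}\Delta$, where
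$$\Lambda=\sqrt{r_1r_2}\,\|\mathcal F(\xi)\|+r_1r_2\,\beta(\xi)+\bar rr_3\max_c\|\xi^{(c)}\|^2 .$$

If $3\in S$, take $t=3$. Apply (7) with the column $A_i=Z_1^\top e_i$ and the row $B_j=e_j^\top Z_2$:
$$\|\Gamma\|_F^2\preceq\beta(\xi)\|Z_1\|_F^2\|Z_2\|_F^2+\operatorname{vec}(Z_1Z_1^\top)^\top\mathcal F(\xi)\operatorname{vec}(Z_2Z_2^\top).$$
The claim follows from (4) and (5), with $w=\Delta$.

If $3\notin S$, mode 1 or mode 2 is admissible. For $t=1$,
$$\|\Gamma\|_F^2=\sum_c\|\xi^{(c)}Z_2\|_F^2\preceq r_2r_3\max_c\|\xi^{(c)}\|^2,$$
and $t=2$ is symmetric. This proves the claim.

By (5) and (6), each of the eight terms in the sum in (13) is at most $\sqrt\Lambda\,(\tilde{\mathbb E}\Delta^2)^{3/4}$. Hence $\tilde{\mathbb E}\Delta\le(\tilde{\mathbb E}\Delta^2)^{1/2}\lesssim\Lambda$. Now insert (9). By (10), the terms containing $L^3/p^2$ contribute $O(\sigma^2Ln_1\sqrt{n_3}/p)$, which gives the first bound.

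In the cubic case, $p\le1$ and Assumption 2 imply $\mu^3r^{7/2}\le n^{3/2}$. Since $\mu\ge1$, it follows that
$$r\le\sqrt n,\qquad\nu r\le1 . \tag{14}$$
Thus $r^2n\le rn^{3/2}$, which gives the second bound. ∎

**Proof of Lemma 6.** Let $\bar A=\tilde{\mathbb E}V_tV_t^\top$. By (1) and (3), its eigenvalues lie in $[0,1]$, its trace is $r$, and its diagonal entries are at most $\nu$. The matrices $2\bar A-\hat P_t$ and $2(I-\bar A)-(I-\hat P_t)$ are positive semidefinite. The first fact gives the rank and diagonal bounds. The second, together with (3) and $M\times_t(I-V_tV_t^\top)\equiv0$, gives
$$\|T\times_t(I-\hat P_t)\|_F^2\le2\tilde{\mathbb E}\|T\times_t(I-V_tV_t^\top)\|_F^2=2\tilde{\mathbb E}\|D\times_t(I-V_tV_t^\top)\|_F^2\le2\tilde{\mathbb E}\Delta .\qquad∎$$

**Proof of Theorem 7.** Condition on a first sample for which $\tilde{\mathbb E}\Delta\le\varepsilon^2$. Statements for mode 1 apply equally to the other modes.

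*First step: the regressions.* Each regression has a design matrix with $h$ orthonormal columns and rows $\phi_l$ of squared norm at most $\lambda$. Its noiseless response is $\phi_l^\top\theta+\rho_l$, where $\theta$ is the target and $\sum_l\phi_l\rho_l=0$. Lemma 6 gives
$$\begin{aligned}
\text{core:}&\quad h\le8r^3,\quad\lambda=8\nu^3,\quad\|\rho\|^2\le6\varepsilon^2,\\
\text{slice:}&\quad h\le4r^2,\quad\lambda=4\nu^2,\quad\|\rho\|^2\le4\nu\varepsilon^2 .
\end{aligned}$$
The last bound holds because the residual of slice $i$ is $(T-T\times_2\hat P_2\times_3\hat P_3)(P_1e_i,\cdot,\cdot)$.

Let $p'=p/K$. Summing over the observations in one batch, put
$$\Sigma=\frac1{p'}\sum_l\phi_l\phi_l^\top,\qquad g=\frac1{p'}\sum_l\phi_l(\rho_l+N_l).$$
When $\Sigma$ is invertible, the least squares error is $\Sigma^{-1}g$. By independence,
$$\mathbb E\|\Sigma-I\|_F^2\le\lambda h/p',\qquad\mathbb E\|g\|^2\le(\lambda\|\rho\|^2+2\sigma^2h)/p' .$$
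Assumption 2 and (14) give $\lambda h/p'\le1/40$. Assumption 2 also gives $\lambda\|\rho\|^2\lesssim\nu^3\varepsilon^2\lesssim\sigma^2\sqrt r$. By Markov's inequality, with probability at least $4/5$ we have both $\|\Sigma-I\|\le1/2$ and an error of at most
$$\varrho=\big(40(\lambda\|\rho\|^2+2\sigma^2h)/p'\big)^{1/2}.$$

By Hoeffding's inequality, more than half of the batches succeed, except with probability $e^{-0.18K}$. In that event the selected ball has radius at most $2\varrho$ and contains a successful estimate. Its center therefore has error at most $3\varrho$. This is the median argument of Nemirovski and Yudin (1983).

Take a union bound over the $3n+1$ regressions and use $\nu r\le1$. With probability at least $1-n^{-5}$,
$$\|\hat G-G\|_F\le\eta,\qquad\max_i\|\hat G_i-G_i\|_F\le\sqrt\nu\,\eta,\qquad\text{where }\eta\lesssim\sigma r\sqrt{L/(p\nu)} . \tag{15}$$

*Second step: approximate bridges exist.* Let $U_+$ contain the left singular vectors of $T_{(1)}$ with singular values above $3\varepsilon$. Lemma 6 gives $\|(I-\hat P_1)T_{(1)}\|\le\sqrt2\,\varepsilon$, so $\|(I-\hat P_1)U_+\|\le1/2$. Hence the eigenvalues of $U_+^\top\hat P_1U_+$ are at least $3/4$. Define
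$$\alpha_i=\hat P_1U_+(U_+^\top\hat P_1U_+)^{-1}U_+^\top e_i,$$
with $\alpha_i=0$ if $U_+$ is empty.

The columns of $U_+$ lie in the range of $P_1$, so $\|\alpha_i\|^2\le\frac43\|U_+^\top e_i\|^2\le4\nu$. The vector $\alpha_i-P_1e_i$ is orthogonal to $U_+$ and has norm at most $3\sqrt\nu$. Therefore
$$\|T(\alpha_i-P_1e_i,\cdot,\cdot)\|_F\le3\vartheta\sqrt\nu . \tag{16}$$
Write $\alpha_i=\hat U_1a_i$, and define $b_j$ and $c_k$ likewise in the other modes.

*Third step: the plug-in error.* By (16), $\|G(a_i,\cdot,\cdot)-G_i\|_F\le3\vartheta\sqrt\nu$. With (15), this shows that $a_i$ is feasible in Definition 2 with objective value at most $3\sqrt\nu(\eta+\vartheta)$. The minimizer $\hat a_i$ does at least as well, so
$$\|\hat G(\hat a_i-a_i,\cdot,\cdot)\|_F\le6\sqrt\nu\,(\eta+\vartheta).$$
We do not need $\hat a_i$ to be close to $a_i$. All six vectors $a_i,b_j,c_k,\hat a_i,\hat b_j,\hat c_k$ have norm at most $2\sqrt\nu$, so changing one argument at a time gives
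$$|\hat G(\hat a_i,\hat b_j,\hat c_k)-\hat G(a_i,b_j,c_k)|\le72\,\nu^{3/2}(\eta+\vartheta).$$
Replacing $\hat G$ by $G$ costs at most $8\nu^{3/2}\eta$. Finally,
$$G(a_i,b_j,c_k)=T(\hat U_1a_i,\hat U_2b_j,\hat U_3c_k),\qquad T_{ijk}=T(P_1e_i,P_2e_j,P_3e_k).$$
Changing one argument at a time and using (16), these differ by at most $36\,\nu^{3/2}\vartheta$.

Thus $|\check T_{ijk}-T_{ijk}|\lesssim\nu^{3/2}(\eta+\vartheta)$. Substituting (15), $\nu=\mu r/n$ and $p=m/n^3$ gives the first bound. The second follows from $\vartheta\le3\varepsilon$. ∎
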